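# The Optimal Privilege Modeling Discrepancy for Fixed-Length History Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained with privileged simulator state is often deployed with an encoder that reads the last $k$ steps of history and predicts that state. He et al. [1] bound the resulting value discrepancy by an information term plus a modeling term. For Kullback–Leibler error $\kappa$ and horizon $L=1/(1-\gamma)$, their modeling term has order $\sqrt{\kappa}\,L^2$, as do later general bounds for approximate beliefs. We prove that the correct order, measured against the best deployable policy and capped at the trivial value $L$, is

$$\sqrt{\kappa\,\min\{k+1,L\}}\;L^{3/2}.$$

The upper bound holds for every deterministic encoder and every Bellman fixed point on its codes. A pessimistic policy attains it, and a penalized policy attains it when the error is small only in expectation. The code need not be recursively computable, and the privileged state need not be decodable. The lower bound matches up to an absolute constant, or up to a logarithm when there are only two actions. We also show that, in the comparison with the oracle made in [1], the $L^2$ term can be removed.

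## 1 Introduction

A simulator exposes quantities, such as friction and terrain, that a robot cannot measure after deployment. A common remedy is to encode a fixed-length window of observations and actions, train the code to predict the missing quantities, and let the policy act on the code. The Historical Information Bottleneck of He et al. [1] is a method of this kind. Its main guarantee, Theorem 2 of [1], reads

$$\sup|Q^*-\hat Q|\le \Delta_{\mathbb E}\,L+2\gamma r_{\max}\,\epsilon\,L^2,\qquad L=\frac1{1-\gamma}.\tag{1}$$

Here $Q^*$ is the oracle value and $\epsilon$ is the total variation error of the privileged-state model. The quantity $\Delta_{\mathbb E}$ measures how much values vary with the privileged state given the history. Training controls a log-loss $\kappa$, so Pinsker's inequality turns the second term into $O(r_{\max}\sqrt\kappa L^2)$.

Bound (1) leaves the cost of modeling error undetermined. It is vacuous when the privileged state is both uncertain and important, even for a perfect model. It also charges the errors at different steps as though they always add up. The usual variance argument for avoiding this does not apply directly. A window encoder can discard information at one step and recover it at the next, so its code need not be even approximately Markov.

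We show that errors can reinforce one another for about $k$ steps, and that over longer periods they add in squares. This gives the factor $k\sqrt{L/k}=\sqrt{kL}$ in place of $L$.

We make three contributions. (i) We remove the $L^2$ term from the oracle comparison (Theorem 1). (ii) We prove a modeling discrepancy of order $\sqrt{\kappa\min\{k+1,L\}}L^{3/2}$, with no information term, for learned values and for deployed policies (Theorems 2 and 3). (iii) We prove that this order is optimal jointly in $\kappa$, $k$ and $\gamma$ (Theorem 4).

## 2 Related Work

**Privileged Information and Approximate Beliefs.** Cai et al. [2] give sample and time guarantees for distillation and for belief-weighted actor-critic methods under structural assumptions. The closest later analogue of (1) is due to Song et al. [3]. With returns normalized to one, they bound the loss by a sum over time of decodability errors and $\ell_1$ belief errors. Bozkurt et al. [4] treat certainty-equivalent policies, and Kim [5] treats a filter restarted at the beginning of each window. These general bounds sum a per-step error multiplied by the range or Lipschitz constant of a value function. Without further regularity, this gives order $L^2$ in our normalization. We know of no earlier improvement for arbitrary window encoders.

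**Finite Memory.** Kara and Yüksel [6] study policies that see the entire window. Approximate information states [7] must predict their own evolution, or be recursively updatable and predict the next observation. Kutay et al. [8] prove upper and lower bounds for recursive finite-state controllers. Our encoder compresses the window and is assumed only to predict the current privileged state.

**Aggregation and Hellinger Bounds.** The contraction arguments in Theorem 1 and in the total variation part of Theorem 2 are standard in state and history aggregation [9, 10]. Using a pessimistic aggregated model to obtain a policy guarantee is the idea of Petrik and Subramanian [11]. Saving $\sqrt L$ through variance is familiar in fully observed MDPs [12], and Hellinger distance between trajectories yields horizon-free imitation bounds [13]. Lemma 1 is a version of the known Hellinger chain inequality [14, 15]. Our new ingredients are the comparison in Lemma 2 and the construction in Theorem 4.

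## 3 Preliminaries

The state is $s=(s^l,s^p)$, with local part $s^l$ and privileged part $s^p$. States and actions range over finite sets. We fix an initial distribution, a transition kernel $P$, rewards $r(s,a)\in[0,r_{\max}]$ and a discount $\gamma\in(0,1)$. The optimal value when $s$ is visible is $Q^*(s,a)$.

A history is $h_t=(s^l_0,a_0,\dots,s^l_t)$. A policy is *deployable* if it uses only the history. A history is *feasible* if some deployable policy reaches it with positive probability.

For feasible $h$, let $b_h$ be the posterior of the current state and $r(h,a)$ the posterior mean reward. Let $P(o\mid h,a)$ be the law of the next local state $o$, and write $hao$ for the extended history. The optimal deployable values are $Q^{\rm loc}(h,a)$ and $V^{\rm loc}(h)$. The return of $\pi$ from the initial distribution is $J(\pi)$, and its deployable maximum is $J^{\rm loc}$.

**Definition 1 (Window model).** The window $w(h_t)$ is $(s^l_{t-k},a_{t-k},\dots,s^l_t)$, or all of $h_t$ if $t<k$. An encoder is any function $f$ on windows, and the *code* is

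$$z(h_t)=\big(s^l_t,f(w(h_t))\big).$$

A model assigns a distribution $\hat P(\cdot\mid z)$ of the privileged state to each code. Together with the local state in $z$, this gives a distribution $\hat b_z$ of the full state. A *code policy* has the form $\pi_t(a\mid z)$.

Thus the model reads a window, and its target is the posterior given the full history, as in the Bayes recursion in the proof of (1).

Write $d(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance, and put $e(h)=d(b_h,\hat b_{z(h)})$. With suprema over feasible histories, define

$$\epsilon=\sup_hD_{\rm TV}(b_h,\hat b_{z(h)}),\qquad \delta=\sup_he(h),\qquad \kappa=\sup_hD_{\rm KL}(b_h\|\hat b_{z(h)}).$$

The standard inequalities between these divergences give $\epsilon\le\delta\le\sqrt\kappa$.

The *cell* $\mathcal C(z)$ is the set of feasible histories with code $z$. Value functions on codes are defined on the finitely many nonempty cells. Their Bellman backup at $h$ is

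$$(\mathcal BQ)(h,a)=r(h,a)+\gamma\sum_oP(o\mid h,a)\max_{a'}Q(z(hao),a').$$

**Definition 2 (Bellman consistency).** A function $\hat Q$ is *Bellman-consistent* if, for all $z,a$,

$$\inf_{h\in\mathcal C(z)}(\mathcal B\hat Q)(h,a)\le\hat Q(z,a)\le\sup_{h\in\mathcal C(z)}(\mathcal B\hat Q)(h,a).$$

Averaging backups over each cell with any fixed weights defines a contraction, and its fixed point is Bellman-consistent. This covers the population limit of tabular fitted Q-iteration on codes, for any data distribution that covers all code–action pairs. Taking the infimum also defines a contraction. We call its fixed point the *pessimistic* value $\hat Q^-$.

## 4 Theoretical Analysis

### 4.1 Value Discrepancy against the Oracle

We start with the comparison made in (1). The function considered in [1] is a uniformly bounded sequence $\hat Q_t$ that satisfies, for all feasible $h_t$ with $t\ge t_0$,

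$$\mathbb E_{\hat s\sim\hat b_{z(h_t)}}\hat Q_t(\hat s,a)=r(h_t,a)+\gamma\,\mathbb E_{o\sim P(\cdot\mid h_t,a)}\,\mathbb E_{\hat s'\sim\hat b_{z(h_tao)}}\max_{a'}\hat Q_{t+1}(\hat s',a').\tag{2}$$

Let $\bar Q(h,a)=\mathbb E_{s\sim b_h}Q^*(s,a)$, and let $\tilde Q(h_t,a)$ be the left side of (2). In this subsection, $s$ and $\hat s$ range over the supports of $b_h$ and $\hat b_{z(h)}$. Define

$$\Delta=\sup_{h,s,a}|Q^*(s,a)-\bar Q(h,a)|,$$

$$\Delta_{\mathbb E}=\sup_{t\ge t_0,\,h_t,s,\hat s,a}\Big(|Q^*(s,a)-\bar Q(h_t,a)|+|\hat Q_t(\hat s,a)-\tilde Q(h_t,a)|\Big).$$

The latter is at most the quantity with the same name in [1].

**Theorem 1 (Oracle discrepancy).**

*(a) Under (2),*
$$\sup_{t\ge t_0,\,h_t,s,\hat s,a}|Q^*(s,a)-\hat Q_t(\hat s,a)|\le\Delta_{\mathbb E}\,L.$$

*(b) If $\epsilon<1/2$, every Bellman-consistent $\hat Q$ satisfies*
$$\sup_{h,s,a}|Q^*(s,a)-\hat Q(z(h),a)|\le(1+8\epsilon)\,\Delta\,L.$$

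Appendix A.1 contains the proof. Part (a) deletes the second term of (1). However, (2) imposes one equation per history and need not have a solution. Part (b) applies to value functions that always exist.

Both parts are elementary, and both share a weakness of (1): they are uninformative once $\Delta\ge r_{\max}$. To isolate the effect of the model, write

$$Q^*(s,a)-\hat Q(z(h),a)=\big[Q^*(s,a)-Q^{\rm loc}(h,a)\big]+\big[Q^{\rm loc}(h,a)-\hat Q(z(h),a)\big].\tag{3}$$

The first bracket is the exact information gap. It does not depend on the model, and Appendix A.1 shows that its magnitude is at most $\Delta L$. Our main theorem concerns the second bracket.

### 4.2 Privilege Modeling Discrepancy

**Theorem 2 (Privilege modeling discrepancy).** *For any window model, put*

$$B=r_{\max}\min\left\{\frac{2\epsilon}{(1-\gamma)^2},\ \frac{18\,\delta\sqrt{k+1}}{(1-\gamma)^{3/2}}\right\}.$$

*Every Bellman-consistent $\hat Q$ satisfies*

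$$\sup_{h,a}|Q^{\rm loc}(h,a)-\hat Q(z(h),a)|\le B.$$

*Moreover, a code policy $\hat\pi$ that is greedy for $\hat Q^-$ satisfies $V^{\rm loc}(h)-V^{\hat\pi}(h)\le B$ at every feasible history.*

The proof is in Appendices A.2 and A.3. Since $\epsilon\le\delta\le\sqrt\kappa$,

$$B\le18\,r_{\max}\sqrt{\kappa\min\{k+1,L\}}\;L^{3/2}.$$

For $k<L$, this gains a factor of order $\sqrt{L/(k+1)}$ over the route through Pinsker's inequality. The bound does not involve $\Delta$ or the numbers of states, actions and codes.

The proof views a Bellman equation on codes as a process in which the history may be replaced, at every step, by another history in the same cell. Each replacement moves the posterior by at most $2\delta$. Over $O(k)$ steps, the replacements change the law of the observations by $O(k\delta)$ in Hellinger distance. After $k$ steps the window has been refilled, and it again determines the posterior up to $\delta$. Each block of $k+1$ steps therefore contributes a squared error $O((k+1)^2\delta^2)$, regardless of the earlier replacements.

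## 5 Methodology

### 5.1 From Uniform Error to Mutual Information

Training controls an expected loss, whereas (1) and Theorem 2 use the worst history. Under any deployable policy, with capital letters denoting random variables,

$$\mathbb E\,D_{\rm KL}(b_{H_t}\|\hat b_{Z_t})=I(S^p_t;H_t)-I(S^p_t;Z_t)+\mathbb E\,D_{\rm KL}\big(\Pr(S^p_t\in\cdot\mid Z_t)\,\|\,\hat P(\cdot\mid Z_t)\big).\tag{4}$$

This follows by inserting $\Pr(S^p_t\mid Z_t)$ into the log-likelihood ratio. The right side is the information lost by the encoder plus the error of the decoder.

Let $\bar\kappa$ be the supremum of (4) over times and deployable policies, and let

$$\bar\delta^2=\sup_{\pi,t}\mathbb E^\pi e(H_t)^2\le\bar\kappa\le\kappa.$$

A small $\bar\delta$ permits large errors on rare histories.

### 5.2 Penalized Pessimism

The pessimistic value can be ruined by one badly modeled history in a cell. We prevent this by charging for the use of such histories. Let $c_j(h)$ be the largest expected value of $e^2$ exactly $j$ steps after $h$, over deployable continuations. Put

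$$c(h)=\max\{c_0(h),c_1(h),c_k(h)\}.$$

For $\lambda>0$, let $Q_\lambda$ be the fixed point of the contraction

$$Q(z,a)\longmapsto\inf_{h\in\mathcal C(z)}\big\{(\mathcal BQ)(h,a)+\lambda c(h)\big\}.\tag{5}$$

**Theorem 3 (Discrepancy under expected error).** *For every window model, some deterministic stationary code policy $\hat\pi$ satisfies*

$$J^{\rm loc}-J(\hat\pi)\le29\,r_{\max}\,\bar\delta\sqrt{\min\{k+1,L\}}\;L^{3/2}.$$

*If $\bar\delta>0$ and $k+1\le L$, one can take $\hat\pi$ greedy for $Q_\lambda$ with $\lambda=5r_{\max}\sqrt{3(k+1)L}/(2\bar\delta)$.*

We prove this in Appendix A.4. In particular, $\bar\delta$ can be replaced in the bound by $\sqrt{\bar\kappa}$.

## 6 Hard Environments

**Theorem 4 (Optimality).** *Let $\gamma\in[1/2,1)$, $k\ge0$, $\kappa_0>0$ and $N\ge2$. Put $\ell=\min\{k+1,L\}$ and $\rho=\lceil\log_N(4\ell)\rceil$. There are a finite environment with $N$ actions and a window model with $\kappa\le\kappa_0$ such that every code policy, even a randomized and time-dependent one, satisfies*

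$$J^{\rm loc}-J(\pi)\ge\frac{r_{\max}L}{640}\min\left\{1,\frac{\sqrt{\kappa_0\ell L}}{\rho}\right\}.$$

*The same lower bound holds for $\sup_{h,a}|Q^{\rm loc}(h,a)-\hat Q^-(z(h),a)|$.*

The construction is in Appendix A.5. The agent holds a favorable coin and must repeatedly pick it out from among decoys whose quality slowly declines. The encoder hides the coin's position whenever the decoys are almost as good. A code policy therefore follows the decoys downward. An agent with the full history keeps its original coin.

For $N\ge4\ell$ we have $\rho=1$. Over all environments and models with $\kappa\le\kappa_0$, the worst-case loss of the best code policy is therefore

$$\Theta\Big(r_{\max}L\,\min\big\{1,\sqrt{\kappa_0\min\{k+1,L\}\,L}\big\}\Big).$$

The same holds with $\bar\kappa$ in place of $\kappa$. A longer window may reduce the modeling error, but at equal error it has a larger worst-case cost. The exponent $2$ becomes necessary when the window is comparable to the horizon.

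**Remark (Total variation alone).** The first bound in Theorem 2 also has the correct order, even for $k=0$. Repeat the following two-step trial.

1. The environment displays one of two boxes, chosen uniformly, and secretly mines it with probability $\epsilon$.
2. The display disappears and the agent chooses a box.

The reward is one per step until a mine is chosen, and zero afterwards. The model that always predicts no mine has total variation error $\epsilon$. A deployable policy can avoid all mines, but every code policy hits one with probability $p=\epsilon/2$ per trial. Its loss is $L\gamma^2p/(1-\gamma^2(1-p))$, which has order $L\min\{1,\epsilon L\}$ for $\gamma\ge1/2$.

## 7 Conclusion and Limitation

We have determined the worst-case cost of privilege modeling error for fixed-length history encoders, jointly in the log-loss, the window length and the discount. For a fixed window, the horizon exponent is $3/2$.

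Our analysis assumes finite spaces and deterministic encoders, and it does not address sample or computational complexity. Theorem 3 requires small expected error under all deployable policies, whereas the belief-error terms in [3, 5] involve only the deployed policy. The constants are not optimized. For a fixed number of actions, a factor $\log\ell$ remains between our bounds.

## Appendix A. Theorems and Proofs

By scaling, we take $r_{\max}=1$ throughout.

### A.1 Proof of Theorem 1

Averaging the Bellman equation of $Q^*$ over $b_h$ gives

$$\bar Q(h,a)=r(h,a)+\gamma\,\mathbb E_{o\sim P(\cdot\mid h,a)}\,\mathbb E_{s'\sim b_{hao}}\max_{a'}Q^*(s',a').\tag{6}$$

In each part, let $\mathcal E<\infty$ be the supremum to be bounded.

**(a)** Subtracting (2) from (6) gives $|\bar Q-\tilde Q|\le\gamma\mathcal E$. The triangle inequality then gives $\mathcal E\le\Delta_{\mathbb E}+\gamma\mathcal E$.

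**(b)** Let $h,h'$ lie in one cell, and put $\tau=D_{\rm TV}(b_h,b_{h'})\le2\epsilon<1$. Define

$$\beta=\frac{\min(b_h,b_{h'})}{1-\tau},\qquad x=|\mathbb E_\beta Q^*(\cdot,a)-\bar Q(h,a)|.$$

Then $x\le\Delta$. The function $Q^*(\cdot,a)-\bar Q(h,a)$ has mean zero under $b_h$, and $b_h-(1-\tau)\beta$ is a nonnegative measure of mass $\tau$. Hence $(1-\tau)x\le\tau\Delta$, and so $x\le2\tau\Delta$. The same holds for $h'$, which gives

$$|\bar Q(h,a)-\bar Q(h',a)|\le8\epsilon\Delta.$$

By (6), $|(\mathcal B\hat Q)(h',a)-\bar Q(h',a)|\le\gamma\mathcal E$ for every $h'$. Bellman consistency now yields $\mathcal E\le\Delta+8\epsilon\Delta+\gamma\mathcal E$. ∎

Comparing (6) with the Bellman equation of $Q^{\rm loc}$ shows in the same way that $\mathcal E=\sup|Q^*(s,a)-Q^{\rm loc}(h,a)|$ satisfies $\mathcal E\le\Delta+\gamma\mathcal E$. This is the claim made after (3).

### A.2 Switching Histories within Cells

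We use three elementary properties of the metric $d$.

- Applying a Markov kernel does not increase it.
- For joint laws with the same first marginal, $d^2$ is the mean of $d^2$ between the conditional laws.
- For joint laws with the same conditional kernel, $d$ is the distance between the first marginals.

We include a proof of the following chain inequality (cf. [14, 15]) to fix the constant.

**Lemma 1.** *Let $\mathsf A$ and $\mathsf R$ be laws of a finite sequence of finite-valued blocks, generated by conditional kernels $\mathsf A_i$ and $\mathsf R_i$. Suppose that $\mathsf R_i$ is defined for every prefix. If $D=\sum_i\mathbb E_{\mathsf A}\,d(\mathsf A_i,\mathsf R_i)^2$, then $D_{\rm TV}(\mathsf A,\mathsf R)\le\frac52\sqrt D$.*

*Proof.* The identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and Cauchy–Schwarz give

$$\mathbb E_p\psi\le\mathbb E_q\psi+2d(p,q)\sqrt{\mathbb E_q\psi^2}+d(p,q)^2\qquad\text{for }|\psi|\le1.\tag{7}$$

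Fix an event $U$. Let $M_i$ be its probability when the first $i$ blocks are given and the rest are drawn from the kernels of $\mathsf R$. For $\alpha\in(0,1]$, the function $\phi(x)=x-\alpha x^2$ is 1-Lipschitz on $[0,1]$.

Condition on the first $i-1$ blocks. Put $\psi=\phi(M_i)-\phi(M_{i-1})$, $v=\mathrm{Var}_{\mathsf R_i}(M_i)$ and $d_i=d(\mathsf A_i,\mathsf R_i)$. Then $\mathbb E_{\mathsf R_i}\psi=-\alpha v$ and $\mathbb E_{\mathsf R_i}\psi^2\le v$. By (7),

$$\mathbb E_{\mathsf A_i}\psi\le-\alpha v+2d_i\sqrt v+d_i^2\le(1+1/\alpha)d_i^2.$$

Taking expectations under $\mathsf A$ and summing gives $(1-\alpha)\mathsf A(U)-\phi(\mathsf R(U))\le(1+1/\alpha)D$. Therefore

$$\mathsf A(U)-\mathsf R(U)\le\alpha+D+D/\alpha.$$

If $0<D\le1/4$, take $\alpha=\sqrt D$. If $D=0$, let $\alpha\to0$. If $D>1/4$, the claim is trivial. ∎

A *plan* $\sigma$ assigns an action to every finite string $u$ of future local states, including the empty string. Its true return from a feasible history $h$ is $J_\sigma(h)$. We write $h\oplus_uv$ for $h$ extended by $\sigma(u),v_1,\sigma(uv_1),v_2,\dots$, ending with the last entry of $v$. The subscript is omitted when $u$ is empty.

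A *switching run* of $\sigma$ from $h$ is a choice of histories $g(u)$ such that

$$g(\emptyset)\in\mathcal C(z(h)),\qquad g(uo)\in\mathcal C\big(z(g(u)\,\sigma(u)\,o)\big)$$

whenever $P(o\mid g(u),\sigma(u))>0$. It defines a law $\mathsf A$ by

$$g_t=g(o_{1:t}),\qquad a_t=\sigma(o_{1:t}),\qquad o_{t+1}\sim P(\cdot\mid g_t,a_t).$$

Write $\mathsf P$ for the true law of $\sigma$ from $h$, and set

$$\tilde J=\sum_{t\ge0}\gamma^t\mathbb E_{\mathsf A}r(g_t,a_t),\qquad \tilde C=\sum_{t\ge0}\gamma^t\mathbb E_{\mathsf A}c(g_t),\qquad C_\sigma(h)=\sum_{t\ge0}\gamma^t\mathbb E_{\mathsf P}\,e(h\oplus o_{1:t})^2.$$

**Lemma 2 (Switching bound).** *With $n=k+1$, every switching run satisfies*

$$|\tilde J-J_\sigma(h)|\le15L\sqrt{n\tilde C}+\tfrac52L\sqrt{C_\sigma(h)}.$$

*Proof.* Put $\eta_j=(\mathbb E_{\mathsf A}c(g_j))^{1/2}$. Fix $t\ge0$ and consider the $t+1$ outputs

$$(y_1,\dots,y_{t+1})=(o_1,\dots,o_t,s_t).$$

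Under $\mathsf A$, the last output is drawn from $b_{g_t}$.

For a prefix $u$ of length $j\le t$ and for $0\le m\le t+1-j$, define two laws of the next $m$ outputs.

- $\mathsf A^m_u$ is their conditional law under $\mathsf A$, when $u$ has positive probability.
- $\mathsf K^m_u[\beta]$ is their law under the true dynamics, started from $s_j\sim\beta$, with actions following $\sigma$ after $u$.

The map $\beta\mapsto\mathsf K^m_u[\beta]$ applies a Markov kernel, so it does not increase $d$.

Divide the outputs into blocks that begin after $j=0,n,2n,\dots\le t$ outputs and have lengths $m_j=\min\{n,t+1-j\}$. Define a reference law $\mathsf R$ by drawing the block after a prefix $u$ of length $j$ from

$$\mathsf R_u=\mathsf K^{m_j}_u\big[\hat b_{z(h\oplus u)}\big].$$

This is defined even when $h\oplus u$ is infeasible, because the encoder and model are defined on all windows.

*Step 1: short stretches.* With $u=o_{1:j}$, let

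$$F_{j,m}=\Big(\mathbb E_{\mathsf A}\,d\big(\mathsf A^m_u,\mathsf K^m_u[b_{g(u)}]\big)^2\Big)^{1/2}.$$

By construction, $F_{j,0}=F_{j,1}=0$. For $m\ge2$, the two laws give the same distribution to the first output $o$. By Bayes' rule, their conditional laws given $o$ are $\mathsf A^{m-1}_{uo}$ and $\mathsf K^{m-1}_{uo}[b_{g(u)\sigma(u)o}]$.

The histories $g(uo)$ and $g(u)\sigma(u)o$ have the same code, so

$$d\big(b_{g(uo)},b_{g(u)\sigma(u)o}\big)\le e(g(uo))+e(g(u)\sigma(u)o).$$

The two terms on the right have $L^2(\mathsf A)$ norms at most $\eta_{j+1}$ and $\eta_j$, by the definitions of $c_0$ and $c_1$. Minkowski's inequality gives

$$F_{j,m}\le F_{j+1,m-1}+\eta_{j+1}+\eta_j.$$

Iterating, we obtain

$$F_{j,m}+\eta_j\le2\sum_{i=j}^{j+m-1}\eta_i\qquad(m\ge1).\tag{8}$$

*Step 2: refilling the window.* For a block boundary $j$, write $m=m_j$ and

$$G_j=\Big(\mathbb E_{\mathsf A}\,d\big(\mathsf A^{m}_{o_{1:j}},\mathsf R_{o_{1:j}}\big)^2\Big)^{1/2}.$$

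Since $g_0$ and $h$ have the same code, $G_0\le F_{0,m_0}+\eta_0\le2\sum_{i<m_0}\eta_i$.

Now let $j\ge n$ and condition on $u=o_{1:j-k}$. Let $v$ be the next $k$ outputs and $y$ the block that follows. Consider four laws of $(v,y)$:

$$\begin{aligned}
\Lambda_1(v,y)&=\mathsf A^k_u(v)\,\mathsf A^m_{uv}(y),\\
\Lambda_2(v,y)&=\mathsf K^k_u[b_{g(u)}](v)\,\mathsf K^m_{uv}[b_{g(u)\oplus_uv}](y),\\
\Lambda_3(v,y)&=\mathsf K^k_u[b_{g(u)}](v)\,\mathsf R_{uv}(y),\\
\Lambda_4(v,y)&=\mathsf A^k_u(v)\,\mathsf R_{uv}(y).
\end{aligned}$$

A product is zero when its first factor is zero. We take all distances in root mean square over $u\sim\mathsf A$. The distance from $\Lambda_1$ to $\Lambda_4$ is $G_j$, and the intermediate distances are as follows.

- Bayes' rule gives $\Lambda_2=\mathsf K^{k+m}_u[b_{g(u)}]$. Its distance from $\Lambda_1$ is $F_{j-k,k+m}$.
- The code includes the local state, so $g(u)$ ends in the last entry of $u$. Hence $g(u)\oplus_uv$ and $h\oplus uv$ have the same window, and thus the same code. It follows that $d(\Lambda_2,\Lambda_3)^2$ is at most the mean of $e(g(u)\oplus_uv)^2$ over $v\sim\mathsf K^k_u[b_{g(u)}]$. This mean is at most $c_k(g(u))$, so the distance is at most $\eta_{j-k}$.
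- The laws $\Lambda_3$ and $\Lambda_4$ have the same conditional kernel. Their distance is $F_{j-k,k}$.

The triangle inequality and (8) give

$$G_j\le4\sum_{i=j-k}^{j-1}\eta_i+2\sum_{i=j}^{j+m_j-1}\eta_i.$$

The coefficients sum to at most $6n$, so weighted Cauchy–Schwarz yields

$$G_j^2\le6n\Big(4\sum_{i=j-k}^{j-1}\eta_i^2+2\sum_{i=j}^{j+m_j-1}\eta_i^2\Big).$$

For $j=0$ the same holds without the first sum. Across all blocks, each index occurs at most once in a first sum and once in a second sum. Therefore

$$\sum_jG_j^2\le36n\sum_{i=0}^t\eta_i^2.$$

*Step 3: combining the blocks.* Lemma 1 now gives

$$D_{\rm TV}(\mathsf A,\mathsf R)\le15\Big(n\sum_{i\le t}\eta_i^2\Big)^{1/2}.$$

Under $\mathsf P$, the block after $u$ has law $\mathsf K^{m_j}_u[b_{h\oplus u}]$, which is within $e(h\oplus u)$ of $\mathsf R_u$. A second application of Lemma 1 gives

$$D_{\rm TV}(\mathsf P,\mathsf R)\le\tfrac52\Big(\sum_{i\le t}\mathbb E_{\mathsf P}\,e(h\oplus o_{1:i})^2\Big)^{1/2}.$$

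The reward $r(s_t,\sigma(o_{1:t}))$ is a $[0,1]$-valued function of the outputs. Its means under $\mathsf A$ and $\mathsf P$ thus differ by at most the sum of these two bounds. Multiply by $\gamma^t$ and sum over $t$. The lemma follows from the Cauchy–Schwarz estimate

$$\sum_t\gamma^t\Big(\sum_{i\le t}x_i\Big)^{1/2}\le L\Big(\sum_i\gamma^ix_i\Big)^{1/2}\qquad(x_i\ge0).\qquad∎$$

### A.3 Proof of Theorem 2

*The Hellinger bound.* We have $c\le\delta^2$ and $e\le\delta$. By Lemma 2, every switching run satisfies

$$|\tilde J-J_\sigma(h)|\le B':=18\delta\sqrt{k+1}\,L^{3/2}.$$

Fix $h$, $a$ and $\xi>0$. While constructing a run, write $z_\emptyset=z(h)$ and $z_{uo}=z(g(u)\sigma(u)o)$.

For the upper bound on $\hat Q$, construct the plan and the run together. Set $\sigma(\emptyset)=a$, and let $\sigma(u)$ maximize $\hat Q(z_u,\cdot)$ for nonempty $u$. By Bellman consistency, we can choose $g(u)\in\mathcal C(z_u)$ with

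$$\hat Q(z_u,\sigma(u))\le(\mathcal B\hat Q)(g(u),\sigma(u))+\xi.$$

Define $\sigma$ arbitrarily on strings that the run never reaches. Since $\hat Q$ is bounded, iteration gives

$$\hat Q(z(h),a)\le\tilde J+L\xi\le J_\sigma(h)+B'+L\xi\le Q^{\rm loc}(h,a)+B'+L\xi.$$

For the lower bound, let $\sigma$ be an optimal plan from $h$ among those with first action $a$. Choose $g(u)\in\mathcal C(z_u)$ with

$$\hat Q(z_u,\sigma(u))\ge(\mathcal B\hat Q)(g(u),\sigma(u))-\xi.$$

The maximum inside the backup is at least $\hat Q(z_{uo},\sigma(uo))$. Iteration therefore gives

$$\hat Q(z(h),a)\ge\tilde J-L\xi\ge Q^{\rm loc}(h,a)-B'-L\xi.$$

Let $\xi\to0$ in both inequalities.

*The total variation bound.* For a state distribution $\beta$, let $W(\beta,a)$ be the best return of a plan with first action $a$ when the initial state has law $\beta$. Then $Q^{\rm loc}(h,a)=W(b_h,a)$. Each plan's return is the $\beta$-mean of a function with values in $[0,L]$, so

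$$|W(\beta,a)-W(\beta',a)|\le L\,D_{\rm TV}(\beta,\beta').\tag{9}$$

Thus $Q^{\rm loc}(\cdot,a)$ varies by at most $2\epsilon L$ on each cell. If $\mathcal E$ is the supremum in the theorem, then $|\mathcal B\hat Q-Q^{\rm loc}|\le\gamma\mathcal E$. Bellman consistency gives $\mathcal E\le2\epsilon L+\gamma\mathcal E$, so $\mathcal E\le2\epsilon L^2$.

*The policy.* Put $\hat V^-(z)=\max_a\hat Q^-(z,a)$. For feasible $h$ and $a=\hat\pi(z(h))$, the definition of $\hat Q^-$ gives

$$\hat V^-(z(h))\le r(h,a)+\gamma\sum_oP(o\mid h,a)\hat V^-(z(hao)).$$

Iterating along the true process yields

$$\hat V^-(z(h))\le V^{\hat\pi}(h).\tag{10}$$

The value bound gives $\hat V^-(z(h))\ge V^{\rm loc}(h)-B$, which finishes the proof. ∎

### A.4 Proof of Theorem 3

First suppose that $\bar\delta=0$ or $k+1>L$. Let $\hat\pi(z)$ maximize $W(\hat b_z,\cdot)$. By (9),

$$V^{\rm loc}(h)-Q^{\rm loc}(h,\hat\pi(z(h)))\le2L\,e(h).$$

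The loss of $\hat\pi$ is the expected discounted sum of these gaps along its trajectory. It is therefore at most $2\bar\delta L^2$, as required.

In the remaining case, put $n=k+1$ and $V_\lambda=\max_aQ_\lambda(\cdot,a)$, and let $\hat\pi$ be greedy for $Q_\lambda$.

For each initial history $h_0$, take an optimal plan $\sigma$. Choose a switching run that attains the infimum in (5) within $\xi$ at every step. As in Appendix A.3,

$$V_\lambda(z(h_0))\ge\tilde J+\lambda\tilde C-L\xi.$$

Apply Lemma 2 and the inequality $\lambda x-15L\sqrt{nx}\ge-225nL^2/(4\lambda)$, and let $\xi\to0$. This gives

$$V_\lambda(z(h_0))\ge V^{\rm loc}(h_0)-\tfrac52L\sqrt{C_\sigma(h_0)}-\frac{225nL^2}{4\lambda}.$$

The plans for the different initial histories form one deployable policy, so $\mathbb E\,C_\sigma(H_0)\le L\bar\delta^2$. By Jensen's inequality,

$$\mathbb E\,V_\lambda(Z_0)\ge J^{\rm loc}-\tfrac52\bar\delta L^{3/2}-\frac{225nL^2}{4\lambda}.\tag{11}$$

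Next, following $\hat\pi$ until time $t$ and then a continuation that attains $c_j(H_t)$ is a deployable policy. Hence $\mathbb E^{\hat\pi}c_j(H_t)\le\bar\delta^2$ for each $j$, and $\mathbb E^{\hat\pi}c(H_t)\le3\bar\delta^2$. Bounding the infimum in (5) by its value at the true history and iterating gives

$$\mathbb E\,V_\lambda(Z_0)\le J(\hat\pi)+3\lambda L\bar\delta^2.\tag{12}$$

With the stated $\lambda$, (11) and (12) yield

$$J^{\rm loc}-J(\hat\pi)\le\big(\tfrac52+15\sqrt3\big)\bar\delta\sqrt n\,L^{3/2}\le29\,\bar\delta\sqrt n\,L^{3/2}.\qquad∎$$

### A.5 Proof of Theorem 4

*Parameters.* Let $m=\max\{1,\lfloor\ell/2\rfloor\}$. Since $L\ge2$, we have $\ell/4\le m\le\min\{\ell,L/2\}$. Let $M$ be the largest odd integer not exceeding $L/(2m)$. Then

$$2mM\le L,\qquad M\ge\frac{L}{6m},\qquad m\sqrt M\ge\frac{\sqrt{\ell L}}5.\tag{13}$$

Set

$$\theta=\min\Big\{\frac{\sqrt{\kappa_0}}{2\rho},\frac1{2m\sqrt M}\Big\},\qquad\mu_j=(m-j)\theta\quad(0\le j\le m).$$

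A *coin* is a random variable with values in $\{-1,1\}$. All the means $\mu_j$ lie in $[0,1/2]$.

*Environment.* There are $M$ rounds of $m$ trials each. A round begins with a fresh *held coin* of mean $\mu_0$. Trial $j$ takes two steps.

1. **Cue step.** The held coin is placed in a uniformly random box $I_j\in\{1,\dots,N\}$. The other boxes receive fresh independent coins of mean $\mu_j$. The local state displays $I_j$, and the action has no effect.
2. **Choice step.** The local state no longer displays $I_j$. The action selects a box, and its coin becomes the held coin.

The privileged state is the vector of coin values. After trial $m$, the value $Y$ of the held coin is added to a total $X$, which starts at zero. The local state also records $X$, the round, the trial and the type of step.

Rewards are zero until time $2mM$. The environment then enters an absorbing state with a constant privileged part and reward $\mathbf 1\{X>0\}$ per step.

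*Encoder and model.* Call trial $j$ a *hit* if the agent selects $I_j$. The *streak* $x$ is the number of consecutive hits immediately before the current trial, within the current round.

Coin values are not observed during their round. Given the history in trial $j$, the coins are therefore independent. The coin in box $I_j$ has mean $\mu_j+(x+1)\theta$, and all others have mean $\mu_j$.

- If $x<\rho$, the encoder outputs a blank symbol, and the model predicts $N$ independent coins of mean $\mu_j$.
- If $x\ge\rho$, the encoder outputs $(x,I_j)$, and the model predicts the exact posterior.

In the absorbing states the encoder outputs the blank symbol and the model is exact. Both are defined arbitrarily on infeasible windows.

This is a window encoder. If $m=1$, its output is constant. If $m\ge2$, then $2m-1\le k$, so the window contains all of the current round so far.

The KL divergence between coins of means $\mu'$ and $\mu$ is at most their $\chi^2$ divergence, $(\mu'-\mu)^2/(1-\mu^2)$. Hence

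$$\kappa\le\tfrac43(\rho\theta)^2\le\kappa_0.$$

*One round.* A deployable policy can hit in every trial. Its round outcomes $Y$ are then independent with mean $\mu_0$.

Now fix a code policy and condition on the earlier rounds. Until the streak first reaches $\rho$, the code at a choice step does not depend on $I_j$. Each such trial is a hit with conditional probability $1/N$. We can thus couple the hit indicators with $m$ independent Bernoulli$(1/N)$ variables so that they agree through the first run of $\rho$ hits.

Such a run occurs with probability at most $mN^{-\rho}\le1/4$. If it does not occur, the streak after trial $m$ is at most the sum of the Bernoulli variables. The expected final streak is therefore at most

$$\frac m4+\frac mN\le\frac{3m}4.$$

A final streak $x$ leaves a held coin of mean $x\theta$. Consequently,

$$\mathbb E[Y\mid\text{earlier rounds}]\le\tfrac34\mu_0.$$

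*All rounds.* Let $\Phi(\mu)$ be the probability that $M$ independent coins of mean $\mu$ have a positive sum. The last inequality lets us couple the code policy's outcomes below independent coins of mean $\frac34\mu_0$. Hence

$$J^{\rm loc}-J(\pi)\ge\gamma^{2mM}L\,\big[\Phi(\mu_0)-\Phi(\tfrac34\mu_0)\big].$$

Write $M=2\nu+1$. For $0\le\mu\le\mu_0\le1/(2\sqrt M)$, differentiating the binomial tail gives

$$\Phi'(\mu)=\frac M2\binom{2\nu}{\nu}4^{-\nu}(1-\mu^2)^\nu\ge\frac M2\cdot\frac1{\sqrt{2M}}\cdot\frac78\ge\frac{\sqrt M}4.$$

Here we used $(1-\mu^2)^\nu\ge1-\nu\mu^2$ and, for $\nu\ge1$, the bound $\binom{2\nu}{\nu}4^{-\nu}\ge1/(2\sqrt\nu)$. Also $\gamma^{2mM}\ge\gamma^L\ge1/4$, because $\gamma\ge1/2$. Together with (13), this gives

$$J^{\rm loc}-J(\pi)\ge\frac{L\,m\theta\sqrt M}{64}\ge\frac L{640}\min\Big\{1,\frac{\sqrt{\kappa_0\ell L}}\rho\Big\}.$$

Finally, apply this to the policy $\hat\pi$ that is greedy for $\hat Q^-$. By (10),

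$$J^{\rm loc}-J(\hat\pi)\le\mathbb E\big[V^{\rm loc}(H_0)-\hat V^-(Z_0)\big]\le\sup_{h,a}|Q^{\rm loc}(h,a)-\hat Q^-(z(h),a)|,$$

which proves the last claim. ∎
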